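\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=25mm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{center}
{\Large Fast Rates and Exact Tail Exponents for Level Set Estimation\\[1mm] Using Randomized Straddle Algorithms}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Level set estimation (LSE) asks where an expensive black-box function exceeds a threshold.
Under a Gaussian process prior, the randomized straddle algorithm is known to have expected loss $O(\sqrt{\gamma_t/t})$ after $t$ iterations, where $\gamma_t$ is the maximum information gain.
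However, this bound makes no use of the fact that few inputs have values close to the threshold.
In this study, we show that the unmodified algorithm has expected loss $O(\gamma_t\sqrt{\log t}/t)$, nearly the square of the known bound.
This holds for every kernel, provided that the threshold is nonzero or the prior variance is bounded away from zero.
Multiplying the random confidence parameter by any constant greater than one gives $O(\gamma_t/t)$, which we prove to be minimax optimal.
Furthermore, we improve the factor $\delta^{-1}$ in the known high-probability bound to $\delta^{-1/2}$ and show that no smaller exponent is possible, so the previously suggested factor $\sqrt{\log(1/\delta)}$ is unattainable.
Finally, for every Mat\'ern kernel on a cube, we show that the algorithm attains the optimal polynomial rate, which no non-adaptive design does.
\end{abstract}

\section{Introduction}
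Many experiments aim to find the conditions under which a measured quantity meets a specification.
This task is called level set estimation (LSE).
When measurements are costly, it is common to model the quantity by a Gaussian process (GP) and to choose each measurement by maximizing an acquisition function (AF).
The straddle AF of \citet{bryan2005} favors inputs whose credible interval extends well to both sides of the threshold.

The width of this interval is set by a confidence parameter $\beta_t$.
\citet{inatsu2024} proposed drawing $\beta_t$ from the $\chi^2_2$ distribution, which removes the need for tuning.
For the misclassification loss $r_t$ and its cumulative sum $R_t$, their main results, Theorems 4.1 and 4.2 of that paper, are
\begin{equation}\label{eq:old}
\E[R_t]\le\sqrt{C_1t\gamma_t},\qquad \E[r_t]\le\sqrt{C_1\gamma_t/t},
\end{equation}
where $\gamma_t$ is the maximum information gain and $C_1$ depends on the noise variance.
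They obtained bounds with probability $1-\delta$ at the cost of a factor $\delta^{-1}$, and posed the problem of reducing this factor to $\sqrt{\log(1/\delta)}$.

This study shows that the same algorithm converges at nearly the square of the rate in \eqref{eq:old}, and determines the exact exponent of $\delta$.

\subsection{Related Work}
The closest work is \citet{inatsu2024}, which adapts the randomization of \citet{takeno2023} from optimization to LSE.
We know of no later improvement of \eqref{eq:old}.
Other GP-based methods have guarantees of a different type.
\citet{gotovos2013} and \citet{bogunovic2016} control the largest error over the domain by using growing confidence parameters, \citet{shekhar2019} do so with a multiscale partition, and \citet{ishibashi2025} give a stopping criterion.
\citet{mason2022} prove gap-dependent sample complexities in a frequentist setting.
\citet{bect2019} establish consistency of sequential designs from the supermartingale property of posterior uncertainty, which we also use.

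It is classical that a margin condition accelerates classification \citep{audibert2007}, including in active learning \citep{castro2008,minsker2012,locatelli2017}.
In our setting, the prior supplies such a condition.
Squaring the rate is therefore routine for a method whose errors are uniformly small with overwhelming probability, such as uncertainty sampling.
The randomized straddle lacks this property.
We show that it can misclassify half of the domain with probability $t^{-1-o(1)}$, which is of the same polynomial order as its entire expected loss.
Our proof instead uses a weighted Hardy-type inequality for the maximum of the AF and a stopping time.

For GP Thompson sampling in optimization, \citet{takeno2026} obtained a factor $\delta^{-1/2}$ from a second moment bound and showed that some polynomial dependence on $1/\delta$ is necessary.
They left the best exponent for that algorithm open.
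We borrow both approaches for LSE, where we obtain matching exponents.

Bounding the information actually collected, rather than $\gamma_t$, is an idea of \citet{shekhar2019} and \citet{iwazaki2025}.
We use it for Mat\'ern kernels.
The resulting exponent agrees with that of \citet{locatelli2017} for active classification over H\"older classes with margin exponent one.

\subsection{Contribution}
Our results are the following.
\begin{itemize}
\item We bound the expected loss in terms of the prior distribution of $|f(x)-\theta|$, where $\theta$ is the threshold, with no new assumption (Theorem \ref{thm:gap}).
If $\theta\ne0$ or the prior variance is bounded away from zero, this gives $\E[r_t]=O(\gamma_t\sqrt{\log t}/t)$ and $\E[R_t]=O(\gamma_t\log^{3/2}t)$ (Theorem \ref{thm:main}).
\item We show that $\gamma_t/t$ is the minimax order over unit-variance kernels with a given information gain (Theorem \ref{thm:lower}).
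The randomized straddle attains it when $\beta_t$ is multiplied by any constant $c>1$.
\item We prove that the exact exponent of $1/\delta$ in the high-probability form of \eqref{eq:old} is $1/2$.
For the last iterate with multiplier $c$, it is $1/(2c)$ (Theorems \ref{thm:tail} and \ref{thm:taillower}).
This answers the problem of \citet{inatsu2024} in the negative.
\item For Mat\'ern kernels of any smoothness $\nu$ on $[0,1]^d$, the expected loss is $t^{-2\nu/(2\nu+d-\min\{\nu,1\})+o(1)}$, and no method has a better exponent (Theorem \ref{thm:matern}).
\end{itemize}

\section{Preliminary}
The domain $\X\subset\mathbb{R}^d$ is either finite or compact with positive volume, and $\rho$ is the uniform probability measure on it.
The unknown function is a jointly measurable GP $f\sim\mathcal{GP}(0,k)$, where the covariance kernel $k$ is not identically zero and $k(x,x)\le1$.
For a threshold $\theta\in\mathbb{R}$, the targets are $H^*=\{x:f(x)\ge\theta\}$ and $L^*=\X\setminus H^*$.
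A query $x_t$ returns $y_t=f(x_t)+e_t$.
The noises $e_t\sim\mathcal N(0,\lambda)$, with $\lambda>0$, are independent of each other and of $f$.
We write $u_+=\max\{u,0\}$ and $\log_+u=(\log u)_+$, and $Z$ denotes a standard normal variable.

\paragraph{Gaussian Process Model}
Let $\F_t$ be the $\sigma$-field generated by the first $t$ iterations.
Given $\F_t$, the value $f(x)$ is normal with mean and variance
\[
\mu_t(x)=k_t(x)^\top(K_t+\lambda I)^{-1}(y_1,\dots,y_t)^\top,\qquad
\sigma_t^2(x)=k(x,x)-k_t(x)^\top(K_t+\lambda I)^{-1}k_t(x),
\]
where $k_t(x)=(k(x,x_i))_{i\le t}$ and $K_t=(k(x_i,x_j))_{i,j\le t}$.
The maximum information gain is $\gamma_t=\sup\frac12\log\det(I+K_t/\lambda)$, where the supremum is over all sequences of $t$ points, with repetitions allowed.
By Lemmas 5.3 and 5.4 of \citet{srinivas2010} and their proofs, every such sequence satisfies
\begin{equation}\label{eq:info}
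\sum_{i=1}^t\sigma_{i-1}^2(x_i)\le\frac{\log\det(I+K_t/\lambda)}{\log(1+1/\lambda)}\le\Gamma_t:=\frac{2\gamma_t}{\log(1+1/\lambda)}.
\end{equation}
In this notation, the quantity $C_1\gamma_t$ in \eqref{eq:old} equals $2\Gamma_t$.
Repeating a single point shows that $\log t=O(\gamma_t)$.

\section{Randomized Straddle Method}
This section recalls the method of \citet{inatsu2024}.
The only addition is a multiplier $c\ge1$, and $c=1$ is exactly their algorithm.

\subsection{Level Set Estimation}
\begin{definition}[Estimated Sets]
At iteration $t$, the estimates are $H_t=\{x:\mu_{t-1}(x)\ge\theta\}$ and $L_t=\X\setminus H_t$.
\end{definition}

\subsection{Acquisition Function}
\begin{definition}[Randomized Straddle with Multiplier $c$]
At iteration $t$, draw $\beta_t$ with $\beta_t/c\sim\chi^2_2$, independently of $f$, the noises and the past.
Query a maximizer $x_t$ of
\[
a_{t-1}(x)=\bigl(\beta_t^{1/2}\sigma_{t-1}(x)-|\mu_{t-1}(x)-\theta|\bigr)_+ .
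\]
\end{definition}
We assume that a maximizer exists, as it does when $\X$ is finite or $k$ is continuous.
Ties may be broken by any measurable rule based on the past, $\beta_t$ and independent randomness, even when $a_{t-1}$ vanishes identically.

\section{Theoretical Analysis}
This section states the results, and Appendix \ref{app} contains the proofs.
Put $\Delta(x)=|f(x)-\theta|$.
The losses in \eqref{eq:old} are
\[
l_t(x)=\Delta(x)\one\{x\in H_t\triangle H^*\},\qquad r_t=\int l_t\,d\rho,\qquad R_t=\sum_{i=1}^tr_i .
\]
With the convention $1/0=\infty$, define
\[
\Lambda_1(u)=\min\Bigl\{u,\frac1{u\sqrt{\log_+u}}\Bigr\},\qquad
\Lambda_c(u)=\min\{u,D_cu^{-c}\}\quad(c>1),
\]
where $D_c=\sup_{z\ge0}(z+2)^ce^{-(c-1)z^2/(4c)}<\infty$.

\begin{theorem}\label{thm:gap}
Let $\eps_t=9(\Gamma_t+2\log t)/t$.
For every $c\ge1$ and $t\ge1$, the randomized straddle satisfies
\[
\E[r_t]\le4\sqrt{\eps_t}\int\E\Bigl[\Lambda_c\Bigl(\frac{\Delta(x)}{\sqrt{\eps_t}}\Bigr)\Bigr]d\rho(x)+\frac1{t^2}.
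\]
\end{theorem}

Since $\Lambda_c$ is bounded, this recovers the rate in \eqref{eq:old}.
The bound is much smaller unless $\Delta(x)$ is typically of order $\sqrt{\eps_t}$, and a Gaussian prior rules this out.
This leads to our main result.

\begin{theorem}\label{thm:main}
Suppose that $\omega:=\max\{|\theta|,\inf_x\sqrt{k(x,x)}\}>0$.
For $c=1$ and every $t\ge1$,
\[
\E[r_t]\le\frac{4\eps_t}{\omega}\Bigl(5+\sqrt{2\log_+(\omega^2/\eps_t)}\Bigr)+\frac1{t^2}.
\]
In particular,
\[
\E[r_t]=O\Bigl(\frac{\gamma_t\sqrt{\log t}}{t}\Bigr),\qquad \E[R_t]=O(\gamma_t\log^{3/2}t).
\]
For $c>1$, we have $\E[r_t]\le C(c)\,\eps_t/\omega+t^{-2}$, where $C(c)$ depends only on $c$.
\end{theorem}

Every nonzero stationary kernel has $\omega>0$.
No smoothness is required, and the size of $\X$ enters only through $\gamma_t$.
On a finite domain, $\gamma_t=O(\log t)$, and for the Gaussian kernel, $\gamma_t=O(\log^{d+1}t)$ \citep{srinivas2010}.
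In both cases, the bound on $\E[R_t]$ falls from more than $\sqrt t$ to a power of $\log t$.

Next, we give lower bounds.
A \emph{strategy} is any rule, possibly adaptive and randomized, that makes at most $t$ queries and returns a set $H_t$.

\begin{theorem}\label{thm:lower}
There is $b_\theta>0$, depending only on $\theta$, such that (a) and (b) hold whenever $\log(1+t/\lambda)\le\bar\gamma\le t/(2\lambda)$.
\begin{itemize}
\item[(a)] There are a finite $\X$ and a kernel with $k(x,x)\equiv1$ and $\gamma_t\le\bar\gamma$ for which every strategy has $\E[r_t]\ge b_\theta\lambda\bar\gamma/t$.
\item[(b)] For $\theta=0$, there are a finite $\X$ and a kernel with $k(x,x)\equiv\lambda\bar\gamma/t$ and $\gamma_t\le\bar\gamma$ for which every strategy has $\E[r_t]\ge b_0\sqrt{\lambda\bar\gamma/t}$.
\end{itemize}
Moreover, for each fixed continuous kernel with $k(x,x)\equiv1$, every strategy has $\E[r_t]=\Omega(1/t)$.
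\end{theorem}

Thus, for fixed $\theta$ and $\lambda$, the minimax expected loss over unit-variance kernels with $\gamma_t\le\bar\gamma$ is of exact order $\bar\gamma/t$.
Every $c>1$ attains this order, and $c=1$ does so within a factor $O(\sqrt{\log t})$.
Part (b) shows that the dependence on $\omega$ cannot be removed.

We now turn to high-probability bounds.

\begin{theorem}\label{thm:tail}
Let $c\ge1$, $t\ge1$ and $\delta\in(0,1)$.
\begin{itemize}
\item[(a)] We have $\E[R_t^2]\le t\Gamma_t$ and $\E[r_t^2]\le\Gamma_t/t$.
Hence each of the bounds $R_t\le\delta^{-1/2}\sqrt{t\Gamma_t}$ and $r_t\le\delta^{-1/2}\sqrt{\Gamma_t/t}$ holds with probability at least $1-\delta$.
\item[(b)] With probability at least $1-\delta$,
\[
r_t\le(2/\delta)^{1/(2c)}\sqrt{\frac{18c\,(\Gamma_t+\log(2/\delta))}{t}}.
\]
\end{itemize}
\end{theorem}

Part (a) implies \eqref{eq:old} with $C_1$ replaced by $C_1/2$.
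The next theorem shows that the exponent $1/(2c)$ is exact.

\begin{theorem}\label{thm:taillower}
Let $\theta=0$.
There are a compact $\X\subset\mathbb{R}$ and a continuous kernel with $k(x,x)\equiv1$ and $\gamma_t=O(\log t)$ such that, for every $\lambda>0$, $c\ge1$ and tie-breaking rule,
\[
\P(r_i\ge1/2\text{ for all }i\le t)\ge t^{-c-o(1)}.
\]
Consequently, if $a<1/(2c)$, there is no constant $C$ such that
\[
\P\bigl(r_t\le C\delta^{-a}\log^C(et/\delta)\sqrt{\gamma_t/t}\bigr)\ge1-\delta\quad\text{for all }t\text{ and }\delta.
\]
The same is true with $R_t/t$ in place of $r_t$.
\end{theorem}

Logarithmic dependence on $1/\delta$ therefore requires changing the algorithm.
By Theorem \ref{thm:tail}(b), it is enough to take $c=\max\{1,\log(2/\delta)\}$.

Finally, the proof of Theorem \ref{thm:gap} counts only the information collected by queries with a positive AF value.
These queries lie near the level set, so the rate can be faster than $\gamma_t/t$.

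\begin{theorem}\label{thm:matern}
Let $\X=[0,1]^d$ and let $k$ be a Mat\'ern kernel with unit variance and smoothness $\nu>0$.
Put $\alpha=\min\{\nu,1\}$ and $\kappa=2\nu/(2\nu+d-\alpha)$.
For every $\theta$ and $c\ge1$, the randomized straddle satisfies
\[
\E[r_t]\le t^{-\kappa+o(1)}.
\]
Every strategy has $\E[r_t]=\Omega(t^{-\kappa})$.
Every strategy whose queries do not depend on the observed values, including random sampling and uncertainty sampling, has $\E[r_t]=\Omega(t^{-2\nu/(2\nu+d)})$.
\end{theorem}

For example, take $\nu=3/2$ and $d=2$, so that $\gamma_t\le t^{2/5+o(1)}$ \citep{iwazaki2025}.
Up to factors $t^{o(1)}$, the bound \eqref{eq:old} is $t^{-3/10}$ and Theorem \ref{thm:main} gives $t^{-3/5}$.
Theorem \ref{thm:matern} identifies the true rate as $t^{-3/4}$.

\section{Conclusion}
We showed that the randomized straddle converges at nearly the square of its previously known rate, and that the new rate is minimax optimal up to a factor $\sqrt{\log t}$.
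A constant multiplier removes this factor and improves the tail exponent, which we determined exactly.

The analysis has three limitations.
First, we do not know whether the factor $\sqrt{\log t}$ is necessary for $c=1$.
Second, the upper and lower bounds for Mat\'ern kernels differ by a factor $t^{o(1)}$.
Third, like \eqref{eq:old}, our results assume a correctly specified prior and exact maximization of the AF.
These points, and an experimental comparison of multipliers, remain for future work.

\appendix
\section*{Appendix}
\section{Proofs}\label{app}
Let $z_i(x)=|\mu_{i-1}(x)-\theta|/\sigma_{i-1}(x)$, with $z_i(x)=\infty$ if $\sigma_{i-1}(x)=0$.
In the latter case, $l_i(x)=0$ almost surely and the pointwise bounds below are trivial.
Define
\[
U_i=\sigma_{i-1}^2(x_i)\one\{a_{i-1}(x_i)>0\}\in[0,1],\qquad v_i=\E[U_i\mid\F_{i-1}].
\]
By \eqref{eq:info}, $\sum_{i\le t}U_i\le\Gamma_t$.
We also use the following inequality for positive semidefinite matrices, as in \citet{vakili2021}:
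\begin{equation}\label{eq:det}
\log\det(I+K'+K'')\le\log\det(I+K')+\operatorname{tr}K''\le\operatorname{rank}(K')\log(1+\operatorname{tr}K')+\operatorname{tr}K''.
\end{equation}

\subsection{Proof of Theorem \ref{thm:gap}}
The proof uses four lemmas.
For $p=1$, the first is contained in the proof of Lemma B.3 of \citet{inatsu2024}.

\begin{lemma}\label{lem:bayes}
For $p>0$, $i\le t$ and $x\in\X$,
\[
\E[l_t(x)^p\mid\F_{t-1}]=\sigma_{t-1}^p(x)\,\E_Z[(Z-z_t(x))_+^p]\le\E[l_i(x)^p\mid\F_{t-1}].
\]
\end{lemma}
\begin{proof}
The two possible labels of $x$ have conditional $p$-th moments of the loss equal to $\E_Z[(\sigma_{t-1}(x)Z\mp|\mu_{t-1}(x)-\theta|)_+^p]$.
The label given by $H_t$ has the minus sign, and the label given by $H_i$ is $\F_{t-1}$-measurable.
\end{proof}

The second lemma shows that the single number $v_i$ controls the posterior at every point.

\begin{lemma}\label{lem:hardy}
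Let $B\ge0$ satisfy $\P(B>u)=e^{-u^2/2}$.
For every $i$ and $x$,
\[
\sigma_{i-1}^2(x)\,\E_B[(B-z_i(x))_+^2]\le2v_i,\qquad
\sigma_{i-1}^2(x)\,e^{-z_i(x)^2/(2c)}\le(3+\sqrt5)v_i .
\]
\end{lemma}
\begin{proof}
Condition on $\F_{i-1}$ and write $\beta_i=cB^2$.
For $u\ge0$, set
\[
A(u)=\sup_{x'\in\X}\bigl(u\sigma_{i-1}(x')-|\mu_{i-1}(x')-\theta|/\sqrt c\bigr)_+ .
\]
Then $a_{i-1}(x_i)=\sqrt c\,A(B)$.
The function $A$ is convex, nondecreasing and $1$-Lipschitz, and $A(0)=0$.
In particular, $A(u)\le uA'(u)$ wherever the derivative exists, and it exists at $B$ almost surely.

If $A(B)>0$, the affine function indexed by $x_i$ lies below $A$ and touches it at $B$, so $A'(B)=\sigma_{i-1}(x_i)$.
If $A(B)=0$, then $A'(B)=0$.
Hence, for any tie-breaking rule,
\[
v_i=\E[A'(B)^2].
\]

For a nondecreasing, locally absolutely continuous $W$ with $W(0)=0$, we have
\[
\E[W(B)]=\int_0^\infty W'(u)e^{-u^2/2}du=\E[W'(B)/B].
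\]
Taking $W=A^2$ gives $\E[A(B)^2]=2\E[A(B)A'(B)/B]\le2v_i$.
Write $\sigma=\sigma_{i-1}(x)$ and $\zeta=z_i(x)/\sqrt c\le z_i(x)$.
Since $A(u)\ge\sigma(u-\zeta)_+$, the first claim follows.

Next, take $W(u)=u^2A(u)^2$ and put $S=\E[B^2A(B)^2]<\infty$.
By the Cauchy--Schwarz inequality,
\[
S=2\E[A(B)^2]+2\E[BA(B)A'(B)]\le4v_i+2\sqrt{Sv_i},
\]
so $S\le(6+2\sqrt5)v_i$.
On the other hand, $uA(u)\ge\sigma(u^2/2-\zeta^2/2)_+$, and $B^2/2$ is standard exponential.
Thus $S\ge2\sigma^2e^{-\zeta^2/2}$, which proves the second claim.
\end{proof}

\begin{lemma}\label{lem:stop}
Let $G>0$ and $y\ge0$, and suppose that $\P(\sum_{i\le t}U_i>G)\le q$.
Put $\eps=9(G+y)/t$ and $\tau=\inf\{i\ge1:(3+\sqrt5)v_i\le\eps\}$.
Then $\{\tau=i\}\in\F_{i-1}$ and $\P(\tau>t)\le q+e^{-y}$.
\end{lemma}
\begin{proof}
The first claim holds because $v_i$ is $\F_{i-1}$-measurable.
Let $b=1-e^{-1}$.
Since $e^{-u}\le1-bu$ on $[0,1]$, we have $\E[e^{-U_i}\mid\F_{i-1}]\le e^{-bv_i}$.
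Therefore $\E[\exp\sum_{i\le t}(bv_i-U_i)]\le1$.
On $\{\tau>t\}$, we have $b\sum_{i\le t}v_i>G+y$, because $9b>3+\sqrt5$.
Markov's inequality completes the proof.
\end{proof}

The last lemma bounds the posterior loss by the posterior mean of a fixed function of $\Delta(x)$.
This allows us to return to the prior at the random time $\tau$.

\begin{lemma}\label{lem:compare}
Let $\sigma>0$ and $z\ge0$ satisfy $\sigma^2e^{-z^2/(2c)}\le\eps$.
With $\psi(z)=\E[(Z-z)_+]$ and $Y=\sigma(z+Z)$,
\[
\sigma\psi(z)\le4\sqrt\eps\,\E[\Lambda_c(|Y|/\sqrt\eps)].
\]
\end{lemma}
\begin{proof}
By scaling, assume $\eps=1$, so that $\sigma\le e^{z^2/(4c)}$.
Since $\P(0.4\le Z\le2)>1/4$, it suffices to show $\sigma\psi(z)\le\Lambda_c(Y)$ on this event.
There, $0.4\sigma\le Y\le\sigma(z+2)$.
The Mills ratio bound $\P(Z>z)\ge ze^{-z^2/2}/(\sqrt{2\pi}(1+z^2))$ gives
\[
\psi(z)=\frac{e^{-z^2/2}}{\sqrt{2\pi}}-z\P(Z>z)\le\frac{e^{-z^2/2}}{\sqrt{2\pi}(1+z^2)}<0.4 .
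\]
In particular, $\sigma\psi(z)\le Y$.

If $c=1$, then $\log_+Y\le z^2/4+\log(z+2)\le(z+2)^2/4$.
Using $(z+2)^2\le5(1+z^2)$, we obtain
\[
\sigma\psi(z)\,Y\sqrt{\log_+Y}\le\frac{\sigma^2e^{-z^2/2}(z+2)^2}{2\sqrt{2\pi}(1+z^2)}\le\frac5{2\sqrt{2\pi}}<1 .
\]
If $c>1$, then $\sigma\psi(z)Y^c\le\sigma^{1+c}(z+2)^ce^{-z^2/2}\le D_c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Take $G,q,\eps,\tau$ as in Lemma \ref{lem:stop}, with $y=2\log t$.
Fix $x$ and $i\le t$.
On $\{\tau=i\}$, Lemma \ref{lem:hardy} shows that $\sigma=\sigma_{i-1}(x)$ and $z=z_i(x)$ satisfy the hypothesis of Lemma \ref{lem:compare}.
The conditional law of $\Delta(x)$ given $\F_{i-1}$ is that of $|Y|$.
Lemmas \ref{lem:bayes} and \ref{lem:compare} therefore give
\[
\E[l_t(x)\one\{\tau=i\}]\le\E[l_i(x)\one\{\tau=i\}]\le4\sqrt\eps\,\E[\Lambda_c(\Delta(x)/\sqrt\eps)\one\{\tau=i\}].
\]
Also, $\{\tau>t\}\in\F_{t-1}$ and $\E[l_t(x)\mid\F_{t-1}]\le1$.
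Summing over $i$ and integrating over $x$ yields
\begin{equation}\label{eq:master}
\E[r_t]\le4\sqrt\eps\int\E[\Lambda_c(\Delta(x)/\sqrt\eps)]\,d\rho(x)+q+t^{-2},\qquad\eps=\frac{9(G+2\log t)}t .
\end{equation}
The theorem is the case $G=\Gamma_t$ and $q=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
On the interval $[\theta-\omega/2,\theta+\omega/2]$, the law of $f(x)$ has a density bounded by $1/(2\omega)$.
This is immediate if $k(x,x)\ge\omega^2$.
Otherwise $\omega=|\theta|$, so every $w$ in the interval has $|w|\ge\omega/2$.
A centered normal density at $w$ is at most $1/(|w|\sqrt{2\pi e})\le1/(2\omega)$, and if $k(x,x)=0$, the interval has no mass.

Hence $\Delta(x)$ has density at most $1/\omega$ on $[0,\omega/2]$.
Splitting the expectation at $\omega/2$ gives, for every $\eps>0$,
\begin{equation}\label{eq:prior}
\sqrt\eps\,\E[\Lambda_c(\Delta(x)/\sqrt\eps)]\le\frac\eps\omega\Bigl(\int_0^{\omega/\sqrt\eps}\Lambda_c(u)\,du+2\sup_{u>0}u\Lambda_c(u)\Bigr).
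\end{equation}
For $c>1$, the bracket is bounded by a constant depending only on $c$.
For $c=1$, we have $\int_0^w\Lambda_1\le\frac12+2\sqrt{\log_+w}$.
Considering $u\le\sqrt2$ and $u>\sqrt2$ separately also gives $u\Lambda_1(u)\le2$.
The bracket is then at most $5+\sqrt{2\log_+(\omega^2/\eps)}$.

Theorem \ref{thm:gap} now gives both explicit bounds.
The asymptotic statements follow from $\log t=O(\gamma_t)$ and the monotonicity of $\gamma_t$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
We use a Bayesian form of Assouad's argument.

\begin{lemma}\label{lem:lower}
Let $\varphi_1,\dots,\varphi_n:\X\to[-1,1]$ have disjoint supports, with $\varphi_j\ge1/2$ on a set $Q_j$.
Suppose that $f=g+s\sum_j\xi_j\varphi_j$, where $s>0$, the $\xi_j$ are standard normal, and $g,\xi_1,\dots,\xi_n$ are independent.
For any strategy, put
\[
V_j=\rho\{x\in Q_j:|g(x)-\theta|\le s\},\qquad\J=\Bigl\{j:s^2\sum_{i}\varphi_j(x_i)^2>\lambda\Bigr\}.
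\]
Then $|\J|\le ts^2/\lambda$ and, for an absolute constant $b_*>0$,
\[
\E[r_t]\ge b_*s\,\E\Bigl[\frac34\sum_{j=1}^nV_j-\sum_{j\in\J}V_j\Bigr].
\]
\end{lemma}
\begin{proof}
The bound on $|\J|$ follows from $\sum_j\varphi_j^2\le1$.
Condition on $g$, the observations and the randomness of the strategy.
Each observation involves at most one $\xi_j$.
Thus $\xi_j$ is conditionally normal, with some mean $m_j$ and variance $(1+s^2\sum_i\varphi_j(x_i)^2/\lambda)^{-1}$.

Suppose that $j\notin\J$, $|m_j|\le2$, $x\in Q_j$ and $|g(x)-\theta|\le s$.
Then $f(x)-\theta$ has conditional mean at most $3s$ in absolute value, and conditional standard deviation at least $s/\sqrt8$.
Either label has conditional expected loss at least $b_*s$, where $b_*=\E[(Z/\sqrt8-3)_+]$.
Finally, $\E[m_j^2\mid g]\le1$, so $\P(|m_j|\le2\mid g)\ge3/4$.
Since $V_j$ is a function of $g$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
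For (a), let $\X$ have $n=\lceil4\bar\gamma\rceil$ points, let $Q_j$ be the singletons, and let $\varphi_j$ be their indicators.
Take $s^2=\lambda\bar\gamma/t\le1/2$, and let $g$ be a constant function with value distributed as $\mathcal N(0,1-s^2)$.
Then $k(x,x)=1$, and \eqref{eq:det} gives
\[
2\gamma_t\le\log(1+t/\lambda)+ts^2/\lambda\le2\bar\gamma .
\]
Here $|\J|\le n/4$ and $V_j=\one\{|g-\theta|\le s\}/n$.
Lemma \ref{lem:lower} yields $\E[r_t]\ge\frac12b_*s\,\P(|g-\theta|\le s)\ge b_\theta s^2$.

For (b), use the same construction with $g=0$, so that the last probability equals one.

For the final claim, fix $x_0$ in the support of $\rho$.
Take $n=1$, $\varphi_1=k(\cdot,x_0)$, $Q_1=\{\varphi_1\ge1/2\}$ and $s^2=\min\{1,\lambda\}/(2t)$.
The kernel $k-\varphi_1\otimes\varphi_1$ is the covariance of $f$ given $f(x_0)$, so $k-s^2\varphi_1\otimes\varphi_1$ is a valid covariance for $g$.
The set $\J$ is empty, $\rho(Q_1)>0$, and $\operatorname{Var}g(x)\in[1/2,1]$.
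Hence $\E[V_1]=\Omega(s)$ and $\E[r_t]=\Omega(s^2)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tail}}
\begin{proof}
(a) For $u\ge0$, we have $\P(Z>u)\le\frac12\P(B>u)$.
Lemmas \ref{lem:bayes} and \ref{lem:hardy} thus give $\E[l_i(x)^2\mid\F_{i-1}]\le v_i$, and so $\sum_{i\le t}\E[l_i(x)^2]\le\Gamma_t$.
The summands are nonincreasing in $i$ by Lemma \ref{lem:bayes}.
Now use $r_i^2\le\int l_i^2d\rho$, $R_t^2\le t\sum_ir_i^2$ and Markov's inequality.

(b) Let $p=2c$, and apply Lemma \ref{lem:stop} with $G=\Gamma_t$, $q=0$ and $y=\log(2/\delta)$.
Since $e^{-(z+u)^2/2}\le e^{-z^2/2}e^{-u^2/2}$ for $z,u\ge0$,
\[
\E[(Z-z)_+^p]\le e^{-z^2/2}\E[Z_+^p]\le e^{-z^2/2}p^{p/2}.
\]
On $\{\tau=i\}$, Lemma \ref{lem:hardy} gives $\sigma_{i-1}^p(x)e^{-z_i(x)^2/2}\le\eps^{p/2}$.
By Lemma \ref{lem:bayes} and Jensen's inequality, $\E[r_t^p\one\{\tau\le t\}]\le(p\eps)^{p/2}$.
Therefore
\[
\P\bigl(r_t>(2/\delta)^{1/p}\sqrt{p\eps}\bigr)\le\delta/2+\P(\tau>t)\le\delta .\qedhere
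\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:taillower}}
\begin{proof}
Let $\X=I_1\cup I_2$, where $I_1=[0,\pi]$ and $I_2=[2\pi,3\pi]$.
With independent standard normal $\xi_1,\xi_2,\xi_3$, set $f(x)=\xi_1\cos x+\xi_2\sin x$ on $I_1$ and $f(x)=\xi_3$ on $I_2$.
The kernel has unit variance and rank three, so $\gamma_t=O(\log t)$.

At every iteration, $\mu_{i-1}(\pi)=-\mu_{i-1}(0)$.
The posterior mean therefore vanishes somewhere in $I_1$, and the posterior variance there is positive.
Hence $\max a_{i-1}>0$ almost surely, and $I_2$ can be queried only if $\beta_i^{1/2}>z_i(x)$ for $x\in I_2$.
After $j$ queries in $I_2$ whose observations sum to $S_j$, the posterior mean on $I_2$ is $S_j/(j+\lambda)$, and $z_i(x)=|S_j|/\sqrt{\lambda(j+\lambda)}$.

Without changing the law of the process, draw in advance a separate noise sequence for each interval.
Let $e'_j$ be the noise of the $j$-th query in $I_2$.
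Fix an integer $n\ge1$, put $u=\sqrt{2c\log t}$, and consider the three independent events
\[
\xi_3\in[-2,-1],\qquad
\min_{j\le n}e'_j\ge2+\frac{u\sqrt{\lambda(n+\lambda)}}n,\qquad
\max_{i\le t}\beta_i\le u^2 .
\]
On their intersection, $S_j\ge0$ for $0\le j\le n$, and $S_n\ge u\sqrt{\lambda(n+\lambda)}$.
Thus $I_2$ receives at most $n$ queries up to time $t$, and $I_2\subset H_i$ for all $i\le t$.
Since $f\le-1$ on $I_2$, this gives $r_i\ge1/2$ for all $i\le t$.

The first event has constant probability, and the third has probability $(1-1/t)^t\ge1/4$ for $t\ge2$.
As $t\to\infty$, the second has probability
\[
\exp\Bigl(-(1+o(1))\frac{u^2(n+\lambda)}{2n}\Bigr)=t^{-c(1+\lambda/n)+o(1)}.
\]
Since $n$ is arbitrary, the first assertion follows.

For the second, choose $c'>c$ with $ac'<1/2$ and take $\delta=t^{-c'}$.
The proposed bound tends to zero, whereas $\min\{r_t,R_t/t\}\ge1/2$ with probability greater than $\delta$ for all large $t$.
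\end{proof}

\subsection{Proof of Theorem \ref{thm:matern}}
In this subsection, $C$ denotes constants that do not depend on $t$ or on the cube size.
We first record the properties of the kernel that we need.

The spectral density of $k$ is proportional to $(a_0+|w|^2)^{-\nu-d/2}$ for some $a_0>0$.
Its reproducing kernel Hilbert space $\mathcal H$ on $\mathbb{R}^d$ is therefore the Sobolev space of order $\nu+d/2$, with an equivalent norm.
The spectral measure has all moments of order below $2\nu$.
Hence, for every non-integer $\nu'\in(0,\nu)$, the map $x\mapsto k(\cdot,x)\in\mathcal H$ is of H\"older class $C^{\nu'}$.
By Kolmogorov's criterion and Fernique's theorem, we may take $f\in C^{\nu'}(\X)$, and $\|f\|_{C^{\nu'}}$ has a Gaussian tail.

Fix a smooth function with values in $[0,1]$ that is supported in $(0,1)^d$ and equals one on $[1/4,3/4]^d$.
Let $\varphi_j$ be its rescaled copies on non-overlapping cubes of side $h\le1$.
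Scaling for integer Sobolev orders, followed by interpolation, gives $\|\sum_ja_j\varphi_j\|_{\mathcal H}^2\le Ch^{-2\nu}\sum_ja_j^2$.
Applying the adjoint of the map $(a_j)\mapsto\sum_ja_j\varphi_j$ to linear combinations of the functions $k(\cdot,x)$ yields
\begin{equation}\label{eq:bump}
k\succeq C^{-1}h^{2\nu}\sum_j\varphi_j\otimes\varphi_j
\end{equation}
in the positive semidefinite order.
Using one cube centered at $x$, we obtain, for points of $\X$,
\begin{equation}\label{eq:lnd}
\operatorname{Var}\bigl(f(x)\mid f(x^{(1)}),\dots,f(x^{(n)})\bigr)\ge C^{-1}\min_l\|x-x^{(l)}\|_\infty^{2\nu}.
\end{equation}

We also need a covering bound for polynomials.

\begin{lemma}\label{lem:poly}
Let $m\ge1$ and $M\ge2$ be integers, and let $P$ be a nonzero polynomial of degree at most $m$.
Divide a cube $Q$ into $M^d$ equal closed subcubes.
The set $E=\{x\in Q:|P(x)|\le M^{-m}\sup_Q|P|\}$ meets at most $C(d,m)M^{d-1}$ of them.
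\end{lemma}
\begin{proof}
Normalize so that $Q=[0,1]^d$ and $\sup_Q|P|=1$.
The inequality of \citet{brudnyi1973} states that $\sup_Q|P|\le(4d/{\rm Vol}(E))^m\sup_E|P|$ for measurable $E\subset Q$ of positive volume.
Hence ${\rm Vol}(E)\le4d/M$, and at most $4dM^{d-1}$ subcubes lie inside $E$.

Any other subcube meeting $E$ meets the zero set of the nonzero polynomial $P^2-M^{-2m}$.
By \citet{wongkew1993}, the points of $Q$ within distance $r$ of the zero set of a nonzero polynomial of degree at most $2m$ have volume at most $C(d,m)r$.
Taking $r=\sqrt d/M$ completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound]
Let $m=\lceil\nu\rceil-1$.
Fix $\eta\in(0,1)$ such that $\nu'=\nu-\eta>m$, and let $t$ be large.
Write $X\lessapprox Y$ if $X\le Ct^{C'\eta}Y$, where $C'$ depends only on $\nu$ and $d$, while $C$ may depend on $\eta$.

Put $M=\lceil t^\eta\rceil$ and $h_j=M^{-j}$.
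Let $J$ be the first index with $h_J\le t^{-1/(2\nu+d-\alpha)}$.
Then $J$ is bounded independently of $t$, and
\[
h_J^{-\eta}\lessapprox1,\qquad h_J^{-(d-\alpha)}\lessapprox t^{1-\kappa},\qquad th_J^{2\nu'}\lessapprox t^{1-\kappa}.
\]
For $0\le j\le J$, set $w_j=M^{\nu+1}h_j^{\nu'}$ and $\mathcal B_j=\{x:\Delta(x)\le w_j\}$.
Divide $\X$ into closed cubes of side $h_j$, and let $N_j$ count those that meet $\mathcal B_j$.
Call a cube \emph{flat} if $\Delta\le2M^mw_j$ at its center, and let $F_j$ count the flat cubes.

\emph{Step 1: flat cubes.}
We use the moment method for local times \citep{pitt1978}.
Write $h=h_j$ and $2M^mw_j=uh^\nu$, so that $1\le u\lessapprox1$.
Clearly $\E[F_j]\le uh^{\nu-d}\le uh^{-(d-\alpha)}$.

Condition on the values of $f$ at $n\ge1$ centers.
By \eqref{eq:lnd}, a cube whose center is at $\ell_\infty$-distance $lh$, $l\ge1$, from the nearest of them is flat with conditional probability at most $Cul^{-\nu}\le Cul^{-\alpha}$.
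The conditional expectation of $F_j$ is therefore at most
\[
n+Cnu\sum_{l=1}^{1/h}l^{d-1-\alpha}\le Cnu\,h^{-(d-\alpha)}\log(e/h).
\]
Expanding $F_j^p$ as a sum over $p$-tuples of cubes and summing out one cube at a time gives
\[
\E[F_j^p]\le p!\,\bigl(Cu\,h^{-(d-\alpha)}\log(e/h)\bigr)^p.
\]
Take $p=\lceil2/\eta\rceil$.
By Markov's inequality, with probability $1-O(t^{-2})$,
\begin{equation}\label{eq:flat}
F_j\lessapprox h_j^{-(d-\alpha)}\quad\text{for all }j\le J.
\end{equation}

The query $x_i$ is conditionally independent of $f$ given $\F_{i-1}$.
Gaussian tail bounds thus show that, with probability $1-O(t^{-2})$, for all $i\le t$,
\begin{equation}\label{eq:good}
\|f\|_{C^{\nu'}}\le\log t,\qquad\beta_i^{1/2}\le\log t,\qquad|f(x_i)-\mu_{i-1}(x_i)|\le\sigma_{i-1}(x_i)\log t.
\end{equation}
In the next two steps, we work on the event where \eqref{eq:flat} and \eqref{eq:good} hold.

\emph{Step 2: cubes near the level set.}
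In the spirit of \citet{yomdin1984}, we compare $f$ with its Taylor polynomials.
For a cube $Q$ of side $h_j$, let $P_Q$ be the Taylor polynomial of $f-\theta$ of degree $m$ at the center.
On $Q$, we have $|f-\theta-P_Q|\le Ch_j^{\nu'}\log t\le w_j$.
If $Q$ is not flat, every $x\in Q\cap\mathcal B_j$ therefore satisfies
\[
|P_Q(x)|\le2w_j<M^{-m}\sup_Q|P_Q|.
\]
If $m=0$, this is impossible, so $N_j\le F_j$.

If $m\ge1$, then $\alpha=1$.
Since $\mathcal B_{j+1}\subset\mathcal B_j$, Lemma \ref{lem:poly} gives $N_{j+1}\le CM^{d-1}N_j+M^dF_j$, that is,
\[
N_{j+1}h_{j+1}^{d-1}\le CN_jh_j^{d-1}+MF_jh_j^{d-1}.
\]
Here $N_0\le1$ and the number of steps is bounded.
In both cases, \eqref{eq:flat} gives $N_j\lessapprox h_j^{-(d-\alpha)}\lessapprox t^{1-\kappa}$ for all $j\le J$.

\emph{Step 3: the information collected.}
Let $L\ge1$ be a constant chosen below.
For $1\le j\le J$, put
\[
T_j=\{i\le t:L^2h_j^{2\nu'}<U_i\le L^2h_{j-1}^{2\nu'}\},\qquad S_j=\sum_{i\in T_j}U_i .
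\]
If $i\in T_j$, then $a_{i-1}(x_i)>0$, so \eqref{eq:good} gives
\[
\Delta(x_i)\le2\sigma_{i-1}(x_i)\log t\le2LM^{\nu'}h_j^{\nu'}\log t\le w_j .
\]
These queries therefore lie in $N_j$ cubes of side $h_j$.
By Taylor expansion in each cube, the vectors $k(\cdot,x_i)$, $i\in T_j$, are within distance $C_kh_j^{\nu'}$ of a subspace of $\mathcal H$ of dimension at most $\binom{m+d}dN_j$.
The constant $C_k$ does not depend on $t$ or $L$.

Orthogonal projection onto this subspace splits their Gram matrix into two positive semidefinite parts.
The first has rank at most $\binom{m+d}dN_j$ and trace at most $t$.
The second has trace at most $C_k^2h_j^{2\nu'}|T_j|\le C_k^2S_j/L^2$.
Discarding observations can only increase posterior variances.
Applying \eqref{eq:info} to the subsequence $T_j$ and then using \eqref{eq:det}, we get
\[
S_j\log(1+1/\lambda)\le\binom{m+d}dN_j\log(1+t/\lambda)+\frac{C_k^2S_j}{\lambda L^2}.
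\]
Choose $L^2\ge2C_k^2/(\lambda\log(1+1/\lambda))$.
Then $S_j\le CN_j\log t$, and
\[
\sum_{i\le t}U_i\le tL^2h_J^{2\nu'}+\sum_{j=1}^JS_j\lessapprox t^{1-\kappa}.
\]

We can now apply \eqref{eq:master} with a deterministic $G\lessapprox t^{1-\kappa}$ and $q=O(t^{-2})$.
Together with \eqref{eq:prior}, this gives $\E[r_t]\lessapprox t^{-\kappa}$.
Since $\eta$ can be arbitrarily small, the upper bound follows.
\end{proof}

\begin{proof}[Proof of the lower bounds]
Divide $\X$ into cubes of side $h$.
Take the functions $\varphi_j$ in \eqref{eq:bump}, and let $Q_j$ be the concentric cubes of side $h/2$.
Put $s=bh^\nu$, where $b>0$ is a small constant.
The constants below do not depend on $b$.

By \eqref{eq:bump}, the kernel $k_g=k-s^2\sum_j\varphi_j\otimes\varphi_j$ satisfies $k/2\preceq k_g\preceq k$.
Lemma \ref{lem:lower} therefore applies with $g\sim\mathcal{GP}(0,k_g)$, and $C^{-1}sh^d\le\E[V_j]\le Csh^d$.
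In particular, $\E[\sum_jV_j]\ge s/C$.
It suffices to prove $\E[\sum_{j\in\J}V_j]\le Cbs$, because a small $b$ then gives $\E[r_t]=\Omega(h^{2\nu})$.

If the queries do not depend on the observed values, take $h=1/\lceil t^{1/(2\nu+d)}\rceil$.
The set $\J$ is independent of $g$, so
\[
\E\Bigl[\sum_{j\in\J}V_j\Bigr]\le\frac{ts^2}\lambda\,Csh^d\le Cb^2s .
\]

For a general strategy, the case $d=\alpha$ has $\kappa=1$ and is covered by Theorem \ref{thm:lower}.
Let $d>\alpha$, and take $h=1/\lceil t^{1/(2\nu+d-\alpha)}\rceil$.
On $\X$, we have $1-k(x,x')^2\ge|x-x'|^{2\alpha}/C$.
For $\nu\le1$, this is \eqref{eq:lnd} with $n=1$.
For $\nu>1$, it follows from $0\le k\le1$ and the spectral representation of $1-k$, since the spectral density is positive near zero.

As $k_g\succeq k/2$, the joint density of $(g(x),g(x'))$ is at most $C|x-x'|^{-\alpha}$.
Integrating over $Q_j\times Q_j$ gives $\E[V_j^2]\le Cs^2h^{2d-\alpha}$.
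By the Cauchy--Schwarz inequality,
\[
\E\Bigl[\sum_{j\in\J}V_j\Bigr]\le\Bigl(\frac{ts^2}\lambda\,\E\sum_jV_j^2\Bigr)^{1/2}\le Cbs\,(th^{2\nu+d-\alpha})^{1/2}\le Cbs .\qedhere
\]
\end{proof}

\end{document}
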